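# Cone-Convex Splittings of the Fischer–Burmeister Function on Euclidean Jordan Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract:** On the nonnegative orthant the Fischer–Burmeister (FB) function is concave and Lipschitz continuous. Kong, Tunçel and Xiu showed that Lipschitz continuity persists on every Euclidean Jordan algebra, both for this function and for the derivatives of its squared norm. We measure how much of the concavity persists. Let $r$ be the largest rank of a simple ideal. If a complementarity function acts blockwise and dominates the natural residual near the origin, then in every representation of it as a difference of two cone-convex maps, one map has Lipschitz constant at least of order $r^{3/2}$. The FB function attains this order on every Euclidean Jordan algebra. For the derivatives of its squared norm, the optimal order lies between $r^{3/2}$ and $r^{3/2}\log(2r)$.

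**Key words:** *Fischer–Burmeister function, Euclidean Jordan algebra, difference of convex maps, lower bound*

**Mathematics Subject Classification:** *90C33, 26B25, 17C55, 15A45*

## 1 Introduction

The scalar FB function [8],
$$\phi(x,y)=x+y-\sqrt{x^2+y^2},$$
is a linear function minus a norm. It is therefore concave, and its Lipschitz continuity and semismoothness can be read off from this structure.

Let $\mathcal V=(\mathcal J,\langle\cdot,\cdot\rangle,\circ)$ be a Euclidean Jordan algebra with the trace inner product, identity $e$ and cone of squares $K$. A pair $z=(x,y)$ is *complementary* if $x,y\in K$ and $\langle x,y\rangle=0$. A *C-function* is a map $\mathcal J\times\mathcal J\to\mathcal J$ whose zeros are exactly the complementary pairs. Gowda, Sznajder and Tao [9] showed that the FB function and the natural residual,
$$\Phi_{FB}(x,y):=x+y-(x^2+y^2)^{1/2},\qquad \Phi_{NR}(x,y):=\tfrac12(x+y-|x-y|),$$
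are C-functions. Bi, Pan and Chen [4] proved that $\|\Phi_{FB}\|\ge(2-\sqrt2)\|\Phi_{NR}\|$.

Put $\Psi_{FB}:=\frac12\|\Phi_{FB}\|^2$. For semidefinite and second-order cones, the Lipschitz continuity of $\Phi_{FB}$ and $\nabla\Psi_{FB}$ was obtained in [5, 14, 15]. Kong, Tunçel and Xiu [11] extended both results to all Euclidean Jordan algebras, with constants polynomial in the rank. Their proofs rest on estimates for the Lyapunov operator, since concavity is lost once the algebra is not associative.

Write $x\preceq y$ for $y-x\in K$, and call a map *$K$-convex* if it satisfies Jensen's inequality in this order. For $F:\mathcal J\times\mathcal J\to\mathcal J$, define
$$\operatorname{dc}(F):=\inf\{\operatorname{Lip}G_1+\operatorname{Lip}G_2:\ F=G_1-G_2,\ \ G_1,G_2\text{ are }K\text{-convex}\}.$$
Such *splittings* are the input of the convex–concave procedure for cone constraints [6, 13]. We always have $\operatorname{Lip}F\le\operatorname{dc}(F)$, and on every orthant $\operatorname{dc}(\Phi_{FB})=1+\sqrt2$. This suggests the following question.

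> Can the Lipschitz bounds of [11] be strengthened to bounds on $\operatorname{dc}$? If so, how must they depend on the rank, and can another C-function do better?

Throughout, $r$ is the largest rank of a simple ideal of $\mathcal V$, and $\lesssim$ denotes an inequality up to an absolute constant factor. We prove that
$$r^{3/2}\lesssim\operatorname{dc}(\Phi_{FB})\lesssim r^{3/2},\qquad r^{3/2}\lesssim\operatorname{dc}(\nabla_x\Psi_{FB})\lesssim r^{3/2}\log(2r).$$
Our main result is the lower bound, which is not specific to $\Phi_{FB}$. Every C-function $\Phi$ that acts blockwise (Definition 2.1) and satisfies $\|\Phi\|\ge\mu\|\Phi_{NR}\|$ near the origin has $\operatorname{dc}(\Phi)\ge\mu r^{3/2}/608$. Thus the FB function has the optimal order in this class.

We know of no published bound on $\operatorname{dc}(\Phi_{FB})$ for a nonpolyhedral cone. The growth does not come from the Lipschitz constant, which is independent of the dimension for the matrix modulus [1]. Kraus's smoothness theorem [12] rules out splittings of the matrix absolute value into convex Löwner operators, but our $G_1$ and $G_2$ are arbitrary. For the upper bounds we use control functions in the sense of Veselý and Zajíček [17], whose relation to order convexity is studied in [18]. Second derivatives of the matrix modulus were estimated by Bhatia [3]. Here they must be compared with Hessians of convex functions, uniformly up to the singular set.

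Section 2 contains the preliminaries and some inequalities for the root $(x^2+y^2)^{1/2}$. Section 3 proves the lower bound and does not use those inequalities. Sections 4 and 5 treat $\Phi_{FB}$ and the derivatives of $\Psi_{FB}$. Section 6 gives two consequences and an open question.

## 2 Preliminaries

We refer to [7] for Euclidean Jordan algebras. For an idempotent $c$, let $J(c,\lambda):=\{x:c\circ x=\lambda x\}$. A pair is *supported on $c$* if both its components lie in $J(c,1)$. Pairs carry the norm $\|(x,y)\|^2=\|x\|^2+\|y\|^2$, and $\mathcal L_ax:=a\circ x$.

**Definition 2.1.** A map $\Phi$ is *blockwise* if
$$\Phi(z)\in J(c,1)\quad\text{and}\quad\Phi(z+z')=\Phi(z)+\Phi(z')$$
whenever $z$ is supported on an idempotent $c$ and $z'$ is supported on $e-c$.

Any C-function built from linear combinations, Jordan products and Löwner operators is blockwise. Indeed, these operations act componentwise on $J(c,1)\oplus J(c,0)$, and a C-function vanishes at the origin.

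Blockwise maps and the derivatives of $\Psi_{FB}$ act separately on the simple ideals. A splitting on $\mathcal V$ gives one on each ideal by restriction and orthogonal projection. Conversely, splittings on the ideals can be added, and the Lipschitz constant of a direct sum is the largest constant of a summand. **We may therefore assume that $\mathcal V$ is simple of rank $r$.**

Let $a(z):=(x^2+y^2)^{1/2}$, and let $\mathcal U$ be the open set where $a(z)$ is invertible. The map $a$ is smooth on $\mathcal U$. The complement of $\mathcal U$ lies in $\{\det x=\det y=0\}$, which has codimension at least two. Hence every segment is a limit of segments in $\mathcal U$, and convexity and Lipschitz bounds for continuous maps can be checked on $\mathcal U$.

**Lemma 2.2.** *Let $F:\mathcal J\times\mathcal J\to\mathcal J$ and $g:\mathcal J\times\mathcal J\to\mathbb R$ be continuous, and of class $C^2$ on $\mathcal U$. Suppose that $\|D^2F[w,w]\|\le D^2g[w,w]$ on $\mathcal U$ for all $w$. Then $g+\langle p,F\rangle$ is convex whenever $\|p\|\le1$, and*
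$$\operatorname{dc}(F)\le2\sqrt r\operatorname{Lip}g+\operatorname{Lip}F.$$

*Proof.* The first claim follows from the preceding remark. Taking for $p$ the zero element and the primitive idempotents shows that $ge$ and $ge+F$ are $K$-convex. Finally, $\|e\|=\sqrt r$. □

Fix $z\in\mathcal U$ and directions $w=(u,v)$ and $\tilde w=(\tilde u,\tilde v)$. Put $d:=Da[w]$ and $\tilde d:=Da[\tilde w]$. Differentiating $a^2=x^2+y^2$ gives
$$a\circ d=x\circ u+y\circ v,\qquad a\circ D^2a[w,\tilde w]=N(w,\tilde w):=u\circ\tilde u+v\circ\tilde v-d\circ\tilde d.\tag{2.1}$$

**Lemma 2.3.** *In estimates involving only $z,w,\tilde w$, we may assume that $\mathcal J$ is the algebra $H_r(\mathbb F)$ of Hermitian matrices over $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H,\mathbb O\}$ and that $a=\operatorname{diag}(a_1,\dots,a_r)$. If $\mathbb F=\mathbb O$, then $r\le3$ and we may assume that $x,y$ have complex entries.*

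*Proof.* By the classification and the spectral theorem, only rank two and $H_3(\mathbb O)$ need comment. In rank two, $e$ and the six given elements span a subalgebra of dimension at most seven, which embeds in $H_2(\mathbb O)$. An orthogonal transformation of the traceless part makes $x,y$ real and $a$ diagonal.

In $H_3(\mathbb O)$, choose a Jordan frame for $x$. The coordinatization theorem [10, Chapter III] gives coordinates in which this frame is the diagonal one and prescribed elements of the Peirce spaces $J_{12},J_{13}$ are real. So we may take $y_{12},y_{13}$ real, and $y_{23}$ lies in a copy of $\mathbb C$. Now diagonalize $a\in H_3(\mathbb C)$ by a unitary conjugation. Such conjugations are generated by the maps $\exp[\mathcal L_p,\mathcal L_q]$ with $p,q\in H_3(\mathbb C)$, and these are automorphisms of $H_3(\mathbb O)$. □

For a matrix $B$, let $B_k$ be its $k$th column and $\|B\|$ its Frobenius norm. For square $B$, let $\operatorname{Re}B:=\frac12(B+B^*)$. Put $s_{ik}:=a_i+a_k$, and write $s^\alpha\cdot B$ for the matrix with entries $s_{ik}^\alpha B_{ik}$. Thus $\mathcal L_aB=\frac12s\cdot B$.

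Regard pairs as $2r\times r$ matrices and define
$$W:=za^{-1},\qquad b:=W^*w,\qquad E:=w-Wd,\qquad\Omega:=(b-d)a^{-1}.$$
Then $W^*W=I$. Multiplication by $W$ is an isometry on columns, with adjoint $W^*$. This also holds for $\mathbb O$, which is a left Hilbert space over $\mathbb C$. The first equation in (2.1) gives
$$d_{ik}=\frac{a_ib_{ik}+a_k\bar b_{ki}}{s_{ik}},\qquad\Omega_{ik}=\frac{b_{ik}-\bar b_{ki}}{s_{ik}},\qquad W^*E=\Omega a.\tag{2.2}$$
We shall use two quadratic forms in $w$:
$$T:=\sum_k\frac{\|E_k\|^2}{a_k},\qquad Q:=\sum_{i<k}\left(\frac{(a_kd_{ii}-a_id_{kk})^2}{s_{ik}^3}+\frac{|d_{ik}|^2}{s_{ik}}\right).$$
By (2.2), $\Omega^*=-\Omega$ and
$$\|d\|\le2\|w\|,\qquad\|s\cdot\Omega\|\le2\|w\|,\qquad a_k\|\Omega_k\|\le\|E_k\|,\qquad\|s^{1/2}\cdot\Omega\|^2\le2T.\tag{2.3}$$

**Lemma 2.4.** *For every $r\times r$ matrix $B$ and $\alpha\in\{\frac12,1\}$,*
$$\|s^{-\alpha}\cdot(dBa-aBd)\|\lesssim\sqrt Q\,\|s^{3/2-\alpha}\cdot B\|.$$

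*Proof.* The diagonal of $d$ contributes $(a_kd_{ii}-a_id_{kk})B_{ik}$ to the entry $(i,k)$. This has modulus at most $\sqrt Q\,s_{ik}^{3/2}|B_{ik}|$.

Since $a_ks_{ij}\le s_{ik}s_{jk}$, we have $a_ks_{ik}^{-\alpha}\le s_{ij}^{-1/2}s_{jk}^{3/2-\alpha}$ for both values of $\alpha$. Hence
$$s_{ik}^{-\alpha}\Big|\sum_{j\ne i}d_{ij}B_{jk}a_k\Big|\le\sum_{j\ne i}\big(s_{ij}^{-1/2}|d_{ij}|\big)\big(s_{jk}^{3/2-\alpha}|B_{jk}|\big).$$
Submultiplicativity of the Frobenius norm bounds the rest of $dBa$. The rest of $aBd$ is handled by taking adjoints. □

**Lemma 2.5.** *With the notation above,*
$$(D^2a[w,w])_{ii}=\frac{\|E_i\|^2}{a_i}+2\sum_k\operatorname{Re}(d_{ik}\Omega_{ki}),\tag{2.4}$$
$$\|D^2a[w,w]\|\lesssim r^{1/2}T+r^{-1/2}Q,\tag{2.5}$$
$$\|\mathcal L_a^{-1/2}N(w,\tilde w)\|\lesssim\sqrt{T+Q}\,\|\tilde w\|.\tag{2.6}$$

*Proof.* For a $2r\times r$ matrix $B$, put $A(B):=(Wd)^*B-d(W^*B)$. This vanishes unless $\mathbb F=\mathbb O$. Let $\tilde\Omega$ correspond to $\tilde w$. Substituting $w=Wd+E$ in $N(w,\tilde w)=\operatorname{Re}(w^*\tilde w-d\tilde d)$ gives
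$$N(w,\tilde w)=\operatorname{Re}(E^*\tilde w)+\tfrac12(d\tilde\Omega a-a\tilde\Omega d)+\operatorname{Re}A(\tilde w),$$
$$N(w,w)=E^*E+(d\Omega a-a\Omega d)+\operatorname{Re}\big(2A(E)+A(Wd)\big).$$
The entries of $A(B)$ are sums of associators, so they are purely imaginary. This proves (2.4).

By the Cauchy–Schwarz inequality, $\|s^{-1}\cdot(E^*E)\|\le T$ and $\|s^{-1/2}\cdot(E^*\tilde w)\|\le\sqrt T\|\tilde w\|$. If $A=0$, then Lemma 2.4 and (2.3) give (2.6) and $\|D^2a[w,w]\|\lesssim T+\sqrt{TQ}$. The latter implies (2.5).

Now let $\mathbb F=\mathbb O$. Since $r\le3$, it suffices to show that for $i\ne k$,
$$|A(B)_{ik}|\lesssim\sqrt{s_{ik}Q}\,\|B_k\|,\qquad|A(Wd)_{ik}|\lesssim s_{ik}Q.\tag{2.7}$$
Let $\iota_j\le1$ be the norm of the entrywise imaginary part of $W_j$, and put $m_j:=s_{ik}+a_j$. If $j\notin\{i,k\}$, the nonreal entries of $z_j$ are conjugates of entries of $z_i$ and $z_k$, so $\iota_j\le s_{ik}/a_j$. Thus $\iota_j\le2s_{ik}/m_j$ for every $j$.

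An associator vanishes when one argument is real. Consequently
$$|A(B)_{ik}|\le2\sum_{j\ne i}\iota_j|d_{ij}|\,\|B_k\|.$$
As $|d_{ij}|\le\sqrt{m_jQ}$ for $j\ne i$, the first bound in (2.7) follows.

For the second, write $A(Wd)_{ik}=\sum_{j,l}C_{jl}$ with
$$C_{jl}:=(W_jd_{ji})^*(W_ld_{lk})-\delta_{jl}d_{ij}d_{jk}.$$
The same associator estimate shows that $C_{il}=0$ and $|C_{jl}|\le2\iota_j|d_{ij}||d_{lk}|$. Applied to $\overline{C_{jl}}$, it shows that $C_{jk}=0$ and that $\iota_j$ may be replaced by $\iota_l$. Hence $|C_{jl}|\le2\sqrt{\iota_j\iota_lm_jm_l}\,Q\le4s_{ik}Q$. □

## 3 A Lower Bound for Blockwise C-functions

**Theorem 3.1.** *Let $\Phi$ be a blockwise C-function and let $\mu>0$. Suppose that, on some ball centered at the origin, $\|\Phi\|\ge\mu\|\Phi_{NR}\|$ and $\Phi=G_1-G_2$ with $G_1,G_2$ $K$-convex. Then, on that ball,*
$$\operatorname{Lip}G_1+\operatorname{Lip}G_2\ge\frac{\mu\,r^{3/2}}{608}.$$

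We normalize $\mu=1$ and denote the left side by $L$, which we may assume finite. The proof differentiates $G_1+G_2$ about $r/2$ times, each time passing to a smaller block. Order convexity forces the resulting maps to have size $O(L/r)$ on rank-one pairs, so at a typical step they change by only $O(L/r^2)$. Rotating two complementary pairs through an angle $\tau$ then yields $\tau\lesssim L/r^2+\tau^2L/r$, and we take $\tau$ of order $r^{-1/2}$. Three lemmas make this precise.

Let $\mathbb S^k=H_k(\mathbb R)$, $k\ge2$. Call $G:\mathbb S^k\times\mathbb S^k\to\mathbb S^k$ *admissible* if it has the following properties.

(a) $G$ is convex in the semidefinite order, positively homogeneous and $L$-Lipschitz. In particular, it is subadditive.

(b) $G$ commutes with orthogonal conjugations.

(c) If $c$ is a projector of rank two, $z,z'$ are complementary pairs supported on $c$, and $z_0$ is any pair supported on $I-c$, then
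$$\langle c,\ G(z_0+2z)+G(z_0+2z')-2G(z_0+z+z')\rangle\ge2\|\Phi_{NR}(z+z')\|.$$

**Lemma 3.2.** *There is an admissible map for $k=r$.*

*Proof.* By the classification, $\mathcal V$ contains $\mathbb S^r$ as a subalgebra with the same identity and inner product. Take small $z_0,z,z'$ as in (c), and let $D_1,D_2\in K$ be the corresponding second differences of $G_1,G_2$. Since $\Phi$ is a blockwise C-function, $D_1-D_2=-2\Phi(z+z')$. Therefore
$$D_1+D_2\succeq\pm2\Phi(z+z').$$
The element $\Phi(z+z')\in J(c,1)$ has a spectral decomposition $\lambda'c'+\lambda''c''$ with $c'+c''=c$. Hence
$$\langle c,D_1+D_2\rangle\ge2|\lambda'|+2|\lambda''|\ge2\|\Phi_{NR}(z+z')\|.$$

Restrict $G_1+G_2$ to pairs from $\mathbb S^r$ and project its values onto $\mathbb S^r$. Near the origin the resulting map $G$ is convex, is $L$-Lipschitz and satisfies (c). The same is true of the Haar average of $U^TG(UxU^T,UyU^T)U$ over orthogonal $U$. The directional derivative of this average at the origin is admissible. □

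Let $\mathcal D:=\{\pm(1,0),\pm(0,1)\}$. We regard its elements as pairs of $1\times1$ matrices, and we write $\omega x:=(\omega_1x,\omega_2x)$ for $\omega\in\mathcal D$. If $G$ is admissible, then by (b) there are numbers $p(\omega),q(\omega)$ such that
$$G(\omega\,\xi\xi^T)=p(\omega)\,\xi\xi^T+q(\omega)(I-\xi\xi^T)\tag{3.1}$$
for every unit vector $\xi$. Put
$$p_G:=\sum_{\omega\in\mathcal D}p(\omega),\qquad q_G:=\sum_{\omega\in\mathcal D}q(\omega).$$
Both are nonnegative because $G(z)+G(-z)\succeq0$. Also $p_G\le4L$.

Let $k\ge3$, and let $[B]$ denote $B$ with its first row and column removed. For $\beta\in\mathcal D$, define maps on pairs from $\mathbb S^{k-1}$ by
$$G^\beta(z):=\lim_{t\downarrow0}\frac{[G(\beta\oplus tz)-G(\beta\oplus0)]}t,\qquad G^+:=\frac14\sum_{\beta\in\mathcal D}G^\beta.$$
The limits exist by convexity, and they inherit (a) and (b). They inherit (c) by using the base point $\beta\oplus tz_0$ and dividing by $t$. So $G^\beta$ and $G^+$ are admissible. Convexity and subadditivity give
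$$G^\beta(z)\preceq[G(\beta\oplus z)]-q(\beta)I\preceq[G(0\oplus z)].\tag{3.2}$$

**Lemma 3.3.** *Let $G$ be admissible with $k\ge3$, and put $\Delta:=4(p_G-p_{G^+})$. Then*
$$p_G\le3q_G+\tfrac32\Delta,\tag{3.3}$$
$$\sqrt2\,\tau\le\Delta+\tau^2(p_G+q_G)\qquad(0\le\tau\le1/\sqrt2).\tag{3.4}$$

*Proof.* Let $p^\beta(\omega)$ be the coefficient in (3.1) for $G^\beta$. By (3.2), the numbers $\delta(\beta,\omega):=p(\omega)-p^\beta(\omega)$ are nonnegative. Their sum over $\mathcal D\times\mathcal D$ is $\Delta$.

Let $c_1,c_2$ be the first two diagonal matrix units, and put $c:=c_1+c_2$, $j:=c_1-c_2$ and $h:=\langle c,G\rangle$. The function $h$ is sublinear. By (3.2), the entry $(2,2)$ of $G(\beta c_1+\omega c_2)$ is at least $q(\beta)+p^\beta(\omega)$. Interchanging the two coordinates bounds the entry $(1,1)$. Thus
$$h(\beta c_1+\omega c_2)\ge p(\beta)+q(\beta)+p(\omega)+q(\omega)-\delta(\beta,\omega)-\delta(\omega,\beta).\tag{3.5}$$
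For $0\le\theta\le\pi/4$, let $x_\theta$ and $y_\theta$ be the projectors onto $(\cos\theta,\sin\theta)$ and $(\sin\theta,\cos\theta)$ in the first two coordinates. Note that $x_\theta-y_\theta=(\cos2\theta)\,j$.

To prove (3.3), take $\cos2\theta=3/5$. Subadditivity gives
$$\tfrac35G(\omega j)\preceq G(\omega x_\theta)+G(-\omega y_\theta).$$
Evaluate both quadratic forms at $\zeta=(1,-1,0,\dots,0)/\sqrt2$. The matrix $G(\omega j)$ is diagonal by (b), and $\zeta^Tx_\theta\zeta=\zeta^Ty_\theta\zeta=1/10$. Hence
$$3h(\omega j)\le p(\omega)+p(-\omega)+9q(\omega)+9q(-\omega).$$
Sum over $\omega=(1,0),(0,1)$ and use (3.5). We obtain $3(p_G+q_G-\Delta)\le p_G+9q_G$, which is (3.3).

To prove (3.4), take $\sin\theta=\tau$. On the first two coordinates,
$$\Phi_{NR}(x_\theta,y_\theta)=\frac12\begin{pmatrix}1-\cos2\theta&\sin2\theta\\ \sin2\theta&1-\cos2\theta\end{pmatrix},$$
which has norm $\sqrt2\,\tau$. Apply (c) with $z_0=0$, $z=(x_\theta,0)$ and $z'=(0,y_\theta)$. By (3.1),
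$$\sqrt2\,\tau\le h(c_1,0)+h(0,c_2)-h(x_\theta,y_\theta).$$
Averaging over a sign change of the first coordinate replaces $(x_\theta,y_\theta)$ by its diagonal part $(c_1,c_2)-\tau^2(j,-j)$, and does not increase $h$. Therefore
$$h(x_\theta,y_\theta)\ge h(c_1,c_2)-\tau^2h(j,-j).$$
Subadditivity gives $h(j,-j)\le p_G+q_G$, and (3.5) gives $h(c_1,0)+h(0,c_2)-h(c_1,c_2)\le\Delta$. These inequalities yield (3.4). □

Now suppose $r\ge16$ and put $n:=\lfloor r/2\rfloor$. Let $G^{(0)}$ be the map from Lemma 3.2, and let $G^{(m+1)}:=(G^{(m)})^+$ for $0\le m<n$. Write $p_m,q_m,\Delta_m$ for the associated numbers.

**Lemma 3.4.** *We have $\sum_{m<n}q_m\le4L$ and $\sum_{m<n}p_m\le36L$.*

*Proof.* Choose $\beta_1,\dots,\beta_n$ independently and uniformly from $\mathcal D$, and put
$$B:=G^{(0)}(\beta_1\oplus\dots\oplus\beta_n\oplus0).$$
Apply the first inequality in (3.2) $n$ times, averaging over one $\beta_i$ each time. This shows that the expectation of $B_{rr}$ is at least $\frac14\sum_{m<n}q_m$. By (b), the last $r-n$ diagonal entries of $B$ are equal. Since $\|B\|\le L\sqrt n$ and $r-n\ge n$, we have $B_{rr}\le L$. This proves the first bound.

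Next, $\sum_{m<n}\Delta_m=4(p_0-p_n)\le16L$. Summing (3.3) gives the second bound. □

*Proof of Theorem 3.1.* The points $(-te,0)$ with small $t>0$ show that $L\ge1$, which settles the case $r<16$. For $r\ge16$, summation by parts gives
$$\sum_{m<n}(m+1)\Delta_m=4\sum_{m<n}p_m-4np_n\le144L.$$
Multiply (3.4) for $G^{(m)}$ by $m+1$ and sum. By Lemma 3.4,
$$\frac{\tau\,n(n+1)}{\sqrt2}\le144L+40n\tau^2L.$$
Since $n\ge8$, we may take $\tau=2/\sqrt n$. Then
$$304L\ge\sqrt{2n}\,(n+1)\ge\tfrac12\sqrt{r-1}\,(r+1)\ge\tfrac12r^{3/2}.\qquad\square$$

**Corollary 3.5.** *Each of $\Phi_{NR}$, $\Phi_{FB}$, $\nabla_x\Psi_{FB}$ and $\nabla_y\Psi_{FB}$ has $\operatorname{dc}\gtrsim r^{3/2}$, even if the splitting is required only on a ball centered at the origin.*

*Proof.* Theorem 3.1 applies to $\Phi_{NR}$. Since $\Phi_{FB}(x,0)=x-|x|$ and $\nabla_x\Psi_{FB}(x,0)=2(x-|x|)$, we have
$$\Phi_{NR}(x,y)=y+\tfrac12\Phi_{FB}(x-y,0)=y+\tfrac14\nabla_x\Psi_{FB}(x-y,0).$$
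So a splitting of either map with total constant $L'$ gives one of $\Phi_{NR}$ with total constant at most $1+L'$. Moreover $L'\ge2$. The derivative in $y$ is covered by symmetry. □

## 4 Convex Splitting of the FB Function

We now show that $\Phi_{FB}$ attains the order in Theorem 3.1. Let $\lambda(a)$ be the eigenvalue vector of $a$, put $f(\lambda):=\sum_{i<k}(\lambda_i^2+\lambda_k^2)^{1/2}$, and define
$$g_1(z):=\operatorname{tr}a(z),\qquad g_2(z):=f(\lambda(a(z))),\qquad g:=r^{1/2}g_1+r^{-1/2}g_2.$$

**Lemma 4.1.** *We have $\operatorname{Lip}g\le4r$, and $D^2g[w,w]\ge r^{1/2}T+r^{-1/2}Q$ on $\mathcal U$.*

*Proof.* The partial derivatives of $f$ at $(a_1,\dots,a_r)$ are
$$f_i=\sum_{k\ne i}a_i(a_i^2+a_k^2)^{-1/2}\in[0,r].$$
With $\|d\|\le2\|w\|$, this gives $\operatorname{Lip}g_2\le2r^{3/2}$. Likewise $\operatorname{Lip}g_1\le2\sqrt r$. Summing (2.4) over $i$ gives $D^2g_1[w,w]=T$, because $d$ is Hermitian and $\Omega$ is skew-Hermitian.

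It remains to prove $D^2g_2[w,w]\ge Q$. Put $\gamma_{ik}:=(f_i-f_k)/(a_i-a_k)$, extended by continuity when $a_i=a_k$. The spectral function of a symmetric $C^2$ function is $C^2$, and the formula for its Hessian [2, 16] gives
$$D^2g_2[w,w]=\sum_if_i\,(D^2a[w,w])_{ii}+\sum_{i<k}\frac{(a_kd_{ii}-a_id_{kk})^2}{(a_i^2+a_k^2)^{3/2}}+2\sum_{i<k}\gamma_{ik}|d_{ik}|^2.$$
The term of $f$ indexed by $(i,k)$ contributes $(a_i^2+a_k^2)^{-1/2}$ to $\gamma_{ik}$. The remaining contribution is nonnegative, because $t\mapsto t(t^2+a_j^2)^{-1/2}$ is increasing. Hence $\gamma_{ik}\ge1/s_{ik}$.

By (2.3) and (2.4), the first sum is at least
$$\sum_{i<k}\Big((f_ia_i+f_ka_k)|\Omega_{ki}|^2+2(f_i-f_k)\operatorname{Re}(d_{ik}\Omega_{ki})\Big).$$
Now $f_ia_i+f_ka_k\ge\gamma_{ik}(a_i-a_k)^2$. Completing the square shows that each summand is at least $-\gamma_{ik}|d_{ik}|^2$. The claim follows. □

**Theorem 4.2.** *On every Euclidean Jordan algebra, with $r$ the largest rank of a simple ideal,*
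$$r^{3/2}\lesssim\operatorname{dc}(\Phi_{FB})\lesssim r^{3/2}.$$

*Proof.* The lower bound is Corollary 3.5. By (2.5) and Lemma 4.1,
$$\|D^2\Phi_{FB}[w,w]\|=\|D^2a[w,w]\|\lesssim D^2g[w,w].\tag{4.1}$$
Also $\operatorname{Lip}\Phi_{FB}\le2+\sqrt2$ by (2.3). Apply Lemma 2.2 to a constant multiple of $g$. □

## 5 Convex Splitting of the Derivatives of $\Psi_{FB}$

**Theorem 5.1.** *On every Euclidean Jordan algebra, with $r$ the largest rank of a simple ideal,*
$$r^{3/2}\lesssim\operatorname{dc}(\nabla_x\Psi_{FB})=\operatorname{dc}(\nabla_y\Psi_{FB})\lesssim r^{3/2}\log(2r).$$

The upper bound needs three lemmas. Put $F:=\nabla_x\Psi_{FB}$, which is continuous by [11, Theorem 4.1]. On $\mathcal U$, let
$$\mathbf e:=(e,e),\qquad\sigma:=x+y,\qquad\eta:=\mathcal L_a^{-1}\sigma=Da[\mathbf e],\qquad\kappa:=\|\mathcal L_a^{-1/2}N(w,\mathbf e)\|.$$
As in [11], $\Psi_{FB}=\frac12\|z\|^2+\frac12\|\sigma\|^2-R$ with $R:=\langle a,\sigma\rangle$, and $F=2x+y-a-\eta\circ x$.

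**Lemma 5.2.** *We have $\operatorname{Lip}F\lesssim\sqrt r$, and on $\mathcal U$,*
$$\|D^2F[w,w]\|\lesssim\kappa\sqrt{T+Q}+D^2g[w,w].$$

*Proof.* Let $c$ be a primitive idempotent with $c\circ\eta=\lambda c$. Then $\langle c,\sigma\rangle=\lambda\langle c,a\rangle$. Monotonicity of the square root [9] gives $\pm\sigma\preceq2a$, so $|\lambda|\le2$. Consequently $\|\eta\|\le2\sqrt r$ and
$$\|N(\tilde w,\mathbf e)\|=\|\tilde u+\tilde v-\eta\circ\tilde d\|\lesssim\|\tilde w\|.$$
By (2.1),
$$D^2R[w,w]=2\langle d,u+v\rangle+\langle\eta,N(w,w)\rangle,$$
which gives the Lipschitz bound. One more differentiation, with $D\eta[\tilde w]=\mathcal L_a^{-1}N(\tilde w,\mathbf e)$, yields
$$D^3R[w,w,\tilde w]=2\langle\mathcal L_a^{-1}N(w,\tilde w),N(w,\mathbf e)\rangle+\langle D^2a[w,w],N(\tilde w,\mathbf e)\rangle.$$
Now use (2.6) and (4.1). □

By (2.6), $\kappa\lesssim\sqrt{r(T+Q)}$. This suffices for bounded rank, but for large rank we need more convex functions. In the next two lemmas $\mathcal J=H_r(\mathbb C)$, $\|\cdot\|_\infty$ is the operator norm, and $\lesssim$ between matrices refers to the semidefinite order.

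We deform the standard Hermitian dilation of $z$. For real $|t|\le1/8$, define the $3r\times3r$ matrices
$$X:=\begin{pmatrix}0&x&y\\x&0&0\\y&0&0\end{pmatrix},\qquad M:=\begin{pmatrix}1+2t^2&t&t\\t&1&0\\t&0&1\end{pmatrix}\otimes I,\qquad Z:=M^{-1/2}XM^{-1/2}.$$
The function $h_t(z):=\operatorname{tr}|Z|$ is convex, with $\operatorname{Lip}h_t\lesssim\sqrt r$. On $\mathcal U$ the matrix $Z$ has $r$ positive, $r$ negative and $r$ zero eigenvalues. So $h_t$ and $S:=\operatorname{sgn}Z$ are smooth there, where $\operatorname{sgn}0=0$.

Let $Y:=M^{-1/2}SM^{-1/2}$, and let $V=V(t)$ be its upper left $r\times r$ block. Put
$$\gamma:=a^{-1}d,\qquad\varphi(t):=s^{-1/2}\cdot\big(a(\gamma V-V\gamma)\big),\qquad T_t:=D^2h_t[w,w].$$

**Lemma 5.3.** *For real $|t|\le1/8$, we have $\|\varphi(t)\|^2\lesssim T+T_t$.*

*Proof.* A dot denotes differentiation in the direction $w$. In an eigenbasis of $Z$, the entry $\dot S_{ik}$ is zero if the eigenvalues $\lambda_i,\lambda_k$ have the same sign. Otherwise
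$$\dot S_{ik}=\frac{\operatorname{sgn}\lambda_i-\operatorname{sgn}\lambda_k}{\lambda_i-\lambda_k}\,\dot Z_{ik}.$$
Therefore
$$T_t=\langle\dot S,\dot Z\rangle\ge\tfrac12\sum_{i,k}(|\lambda_i|+|\lambda_k|)|\dot S_{ik}|^2=\big\||Z|^{1/2}\dot S\big\|^2.$$

Put $\hat a:=a\oplus a\oplus a$ and $\hat\gamma:=\gamma\oplus\gamma\oplus\gamma$. Both commute with $M$, and $\|M^{\pm1}\|_\infty\lesssim1$. Since $a^2\oplus0\preceq X^2\preceq2\hat a^2$, we have
$$M^{-1/2}(a^2\oplus0)M^{-1/2}\lesssim Z^2\lesssim\hat a^2.$$
The left side is $mm^T\otimes a^2$ for a vector $m\in\mathbb R^3$ of norm comparable to $1$. Taking square roots gives
$$M^{-1/2}(a\oplus0)M^{-1/2}\lesssim|Z|\lesssim\hat a.$$
Since $\dot YX=M^{-1/2}\dot SZM^{1/2}$, it follows that
$$\|a^{1/2}\dot V\|^2+\|\dot YX\hat a^{-1/2}\|^2\lesssim T_t.\tag{5.1}$$

From $SZ=ZS$ we get $XY=MYXM^{-1}$. The lower left $2r\times r$ block of $XY$ is $zV=WaV$. Hence $\|aVa^{-1}\|_\infty\lesssim\|X\hat a^{-1}\|_\infty\lesssim1$. As $\|V\|_\infty\lesssim1$, the three-lines theorem gives
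$$\|a^{1/2}Va^{-1/2}\|_\infty\lesssim1.\tag{5.2}$$

The identity $w=z\gamma+E$ gives $\dot X=X\hat\gamma+\hat E$, where $\hat E$ has the block pattern of $X$ and $\|\hat E\hat a^{-1/2}\|^2=2T$. Differentiating $XY=MYXM^{-1}$, we find
$$X(\hat\gamma Y-Y\hat\gamma)=-X\dot Y-\hat EY+M(\dot YX+Y\hat E)M^{-1}.$$
Take the lower left block and multiply by $W^*$. By (5.1),
$$a(\gamma V-V\gamma)=-a\dot V-W^*EV+B,\qquad\text{where }\|Ba^{-1/2}\|^2\lesssim T+T_t.$$
Every matrix $C$ satisfies $\|s^{-1/2}\cdot C\|\le\min\{\|a^{-1/2}C\|,\|Ca^{-1/2}\|\}$. So (5.1) and (5.2) finish the proof. □

**Lemma 5.4.** *The function $\varphi$ extends holomorphically to the disc $|t|<1/4$, where $\|\varphi(t)\|\lesssim r\sqrt Q$. Moreover, $\kappa\lesssim\sqrt T+\|\varphi'(0)\|$.*

*Proof.* For real $\tau$, put $\rho_t:=(\tau^2+a^2+2\mathrm it\tau\sigma)^{-1}$. Since $\pm\sigma\preceq2a$, we have $\|\tau\rho_0^{1/2}\sigma\rho_0^{1/2}\|_\infty\le1$. Thus $\rho_t$ is holomorphic on the disc and $\|\rho_0^{-1/2}\rho_t\rho_0^{-1/2}\|_\infty\le2$.

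For real $t$, the spectral theorem gives
$$Y=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}(X+\mathrm i\tau M)^{-1}d\tau.$$
By a Schur complement, the upper left block of the integrand is $-\mathrm i\tau\rho_t$. Subtract the odd function $-\mathrm i\tau\rho_0$ and use the resolvent identity twice. This gives
$$V(t)=-\frac{2t}\pi\int_{\mathbb R}\tau^2\rho_0\big(\sigma-2\mathrm it\tau\,\sigma\rho_t\sigma\big)\rho_0\,d\tau.\tag{5.3}$$

From $\sigma^2\preceq2a^2$ we get $\|\sigma_k\|\le\sqrt2\,a_k$ and $\|a^{-1}\sigma\|_\infty\le\sqrt2$. Hence $\|\rho_0^{1/2}\sigma_k\|\le\sqrt2\min\{1,a_k/|\tau|\}$. So the entry $(i,k)$ of the bracket in (5.3) has modulus $\lesssim\min\{a_i,a_k\}$ throughout the disc. Also
$$\frac1\pi\int_{\mathbb R}\frac{\tau^2\,d\tau}{(\tau^2+a_i^2)(\tau^2+a_k^2)}=\frac1{s_{ik}}.$$
Therefore (5.3) is holomorphic on the disc, $|V(t)_{ik}|\lesssim a_k/s_{ik}$, and $V'(0)=-\eta$.

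With $B:=Va^{-1}$, we have $a(\gamma V-V\gamma)=dBa-aBd$ and $\|s\cdot B\|\lesssim r$. Lemma 2.4 gives the bound on $\varphi$.

Finally, the identities $u+v=\sigma\gamma+\mathbf e^*E$, $\sigma=a\circ\eta$ and $d=a\gamma$ give
$$N(w,\mathbf e)=u+v-d\circ\eta=\mathbf e^*E-\tfrac12a(\gamma\eta-\eta\gamma).$$
This proves the bound on $\kappa$. □

*Proof of Theorem 5.1.* The equality follows from symmetry and the lower bound from Corollary 3.5. By Lemma 2.2 and the Lipschitz bound in Lemma 5.2, it suffices to find $\tilde g$, of class $C^2$ on $\mathcal U$, with
$$\|D^2F[w,w]\|\lesssim D^2\tilde g[w,w],\qquad\operatorname{Lip}\tilde g\lesssim r\log(2r).\tag{5.4}$$
If $r\le3$, then $\kappa\lesssim\sqrt{T+Q}$ and $\tilde g=g$ works. If $r\ge4$, the algebra is a unital subalgebra of $H_r(\mathbb C)$ or, up to a factor $\sqrt2$ in the norm, of $H_{2r}(\mathbb C)$. The formula for $F$ shows that (5.4) passes to such subalgebras. So let $\mathcal J=H_r(\mathbb C)$ with $r\ge4$.

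Put $n:=\lceil2\log_2r\rceil$. Bernstein's inequality states that $|P'(0)|\le8n\max_{[-1/8,1/8]}|P|$ for real polynomials $P$ of degree at most $n$. By finite-dimensional duality, there are finitely many nodes $t_j\in[-1/8,1/8]$ and real weights $\beta_j$ with $\sum_j|\beta_j|\le1$ such that
$$P'(0)=8n\sum_j\beta_jP(t_j)$$
for all these polynomials. The nodes and weights depend only on $r$. Let $g_3:=\sum_j|\beta_j|h_{t_j}$, so that $g_3$ is convex and $\operatorname{Lip}g_3\lesssim\sqrt r$.

Apply this formula entrywise to the Taylor polynomial of $\varphi$ of degree $n$. By Lemma 5.4 and Cauchy's estimates, that polynomial differs from $\varphi$ by $\lesssim2^{-n}r\sqrt Q$ on $[-1/8,1/8]$. Lemmas 5.3 and 5.4 and the Cauchy–Schwarz inequality now give
$$\kappa\lesssim(\log r)\sqrt{T+D^2g_3[w,w]}+\sqrt{Q/r}.$$
Consequently
$$\kappa\sqrt{T+Q}\lesssim(\log r)\Big(r^{1/2}\big(T+D^2g_3[w,w]\big)+r^{-1/2}Q\Big).$$
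By Lemmas 4.1 and 5.2, $\tilde g:=(\log r)(g+r^{1/2}g_3)$ satisfies (5.4). □

## 6 Final Remarks

Both Lipschitz theorems of [11] extend to splittings into Lipschitz $K$-convex maps, and in both cases the optimal exponent of $r$ is $3/2$. We have not tried to optimize the absolute constants.

The blockwise hypothesis in Theorem 3.1 cannot be dropped. For a fixed primitive idempotent $c$, the map $\|\Phi_{NR}\|\,c$ is a C-function with the same norm as $\Phi_{NR}$. By (4.1) and Lemma 2.2, there is an absolute constant $C$ such that $Cg(x-y,0)+\langle p,\Phi_{NR}(x,y)\rangle$ is convex for all $\|p\|\le1$. Taking the supremum over $p$ shows that $\operatorname{dc}(\|\Phi_{NR}\|\,c)\lesssim r$.

In infinite rank no splitting survives. On the self-adjoint Hilbert–Schmidt operators of an infinite-dimensional real Hilbert space, $\Phi_{FB}$ is Lipschitz by [1]. However, it is not a difference of continuous order-convex maps on any open ball. Such maps are locally bounded, hence locally Lipschitz, and the ball contains a pair $z_0$ of finite rank. Perturbing $z_0$ on an $r$-dimensional subspace orthogonal to its ranges, and compressing to that subspace, would contradict Corollary 3.5 for large $r$.

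Theorem 5.1 leaves a logarithmic gap, which enters only through Bernstein's inequality. We do not know whether $\operatorname{dc}(\nabla_x\Psi_{FB})\lesssim r^{3/2}$.

## References

[1] H. Araki and S. Yamagami, An inequality for Hilbert–Schmidt norm, *Comm. Math. Phys.* 81 (1981) 89–96.

[2] M. Baes, Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras, *Linear Algebra Appl.* 422 (2007) 664–700.

[3] R. Bhatia, First and second order perturbation bounds for the operator absolute value, *Linear Algebra Appl.* 208/209 (1994) 367–376.

[4] S. Bi, S. Pan and J.-S. Chen, The same growth of FB and NR symmetric cone complementarity functions, *Optim. Lett.* 6 (2012) 153–162.

[5] J.-S. Chen, D. Sun and J. Sun, The $SC^1$ property of the squared norm of the SOC Fischer–Burmeister function, *Oper. Res. Lett.* 36 (2008) 385–392.

[6] M.V. Dolgopolik, DC semidefinite programming and cone constrained DC optimization, arXiv:2102.01481, 2021.

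[7] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[8] A. Fischer, A special Newton-type optimization method, *Optimization* 24 (1992) 269–284.

[9] M.S. Gowda, R. Sznajder and J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, *Linear Algebra Appl.* 393 (2004) 203–232.

[10] N. Jacobson, *Structure and Representations of Jordan Algebras*, American Mathematical Society, Providence, 1968.

[11] L. Kong, L. Tunçel and N. Xiu, The Fischer–Burmeister complementarity function on Euclidean Jordan algebras, *Pac. J. Optim.* 6 (2010) 423–440.

[12] F. Kraus, Über konvexe Matrixfunktionen, *Math. Z.* 41 (1936) 18–42.

[13] T. Lipp and S. Boyd, Variations and extension of the convex–concave procedure, *Optim. Eng.* 17 (2016) 263–287.

[14] C.-K. Sim, J. Sun and D. Ralph, A note on the Lipschitz continuity of the gradient of the squared norm of the matrix-valued Fischer–Burmeister function, *Math. Program.* 107 (2006) 547–553.

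[15] D. Sun and J. Sun, Strong semismoothness of the Fischer–Burmeister SDC and SOC complementarity functions, *Math. Program.* 103 (2005) 575–582.

[16] D. Sun and J. Sun, Löwner's operator and spectral functions in Euclidean Jordan algebras, *Math. Oper. Res.* 33 (2008) 421–445.

[17] L. Veselý and L. Zajíček, Delta-convex mappings between Banach spaces and applications, *Dissertationes Math.* 289 (1989) 1–52.

[18] L. Veselý and L. Zajíček, On connections between delta-convex mappings and convex operators, *Proc. Edinb. Math. Soc.* 49 (2006) 739–751.
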